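# Optimal Grouping for Measure Neural Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer can be evaluated on $N$ particles by splitting them into groups of size $n$ and running the network on each group separately. Groups fixed in advance give an error of order $n^{-1/2}$. We determine how much is gained by choosing the groups after seeing the particles. For samples from a density bounded above and below on the $d$-dimensional torus, we construct a partition in expected time $O(Nn)$, without reference to the network. It reproduces every output particle of every analytic transformer up to $C(e^{-cn^{1/d}}+N^{-A})$, for any prescribed $A$. Groups of size $O((\log N)^d)$ therefore suffice, and this order is optimal for partitions that do not depend on the network. For a single block the optimal order is $(\log N/\log\log N)^d$, even if the partition may depend on the weights. The main step shows that a random sample can be split, with no particle left over, into nearly exact equal-weight quadratures of optimal size. Polylogarithmic groups also suffice on Euclidean boxes, whereas Gaussian inputs can require polynomially large groups.

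## 1 Introduction

Baptista, Calvello, Chen, Stuart and Vaes (2026) study transformers as *measure neural mappings*: operators on probability laws that act consistently on particle ensembles. To avoid the quadratic cost of attention, they propose grouped evaluation. The ensemble is divided into $G$ groups of size $n=N/G$, the unchanged network is applied to each group, and the outputs are pooled. For self-attention stacks they bound the expected Wasserstein error by
$$
C\bigl(\mathbb E W_p(\mu^N,\mu)+n^{-1/2}\bigr). \tag{1}
$$
In dimension $d\ge3$, this bound retains the sampling rate $N^{-1/d}$ only when $n\gtrsim N^{2/d}$.

The groups in (1) are fixed before the particles are drawn. A user is free to reorder the particles first. *How small can the groups be if they are chosen well?*

This asks for more than one representative subset. Every particle must belong to exactly one group, and no weights are available. We show that for regular inputs on the torus the answer is nevertheless polylogarithmic in $N$, and we identify its order.

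### 1.1 Literature Review

#### 1.1.1 Grouped and Compressed Attention

Random grouping underlies the random batch method (Jin, Li and Liu, 2020). Sparse architectures such as Reformer (Kitaev, Kaiser and Levskaya, 2020) place similar tokens together. Our groups are instead as spread out as the whole ensemble.

Discrepancy methods select $n$ keys that reproduce one attention layer with error about $1/n$ (Carrell et al., 2025; Liberty, Andoni and Kleiner, 2026). Repeated halving, as in kernel thinning (Dwivedi and Mackey, 2024), partitions the data into subsets of this quality. That is the best guarantee for partitions known to us, and it needs $n$ polynomial in $N$ to reach polynomial accuracy.

Polynomial expansions (Alman and Song, 2023) and weighted coresets (Schröder and Mackey, 2026) already achieve high accuracy in near-linear time by replacing the attention layer. We do not claim to improve their running times. Here the network is a black box, and only the grouping may change.

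#### 1.1.2 Quadratures and Balanced Partitions

Equal-weight quadratures of degree $t$ with $O(t^d)$ nodes exist on spheres (Bondarenko, Radchenko and Viazovska, 2013) and compact manifolds (Gariboldi and Gigante, 2021). Kane (2015) and Gilboa and Peled (2017) treat nonuniform measures. These results produce one quadrature with freely chosen nodes.

Splitting a sample into groups that resemble it is a problem of experimental design; see Xu and Strohmer (2024). The population problem of matching a single moment exactly is complete mixability (Wang and Wang, 2011).

We borrow several techniques:

- Repeated pairing to cancel coordinates comes from Karmarkar and Karp (1982), Wagner (2002), and Turner, Meka and Rigollet (2020).
- Reserving a flexible set in advance follows the absorbing method (Rödl, Ruciński and Szemerédi, 2006).
- Stratification along a Hilbert curve is as in He and Owen (2016), and our error feedback is that of sigma–delta quantization.
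- The lower bounds use a classical Fejér-kernel inequality (Montgomery, 1994).

### 1.2 Contributions and Outline

1. (Partitions into Quadratures) With high probability, a sample splits into groups of size $O(t^d)$ that all match its Fourier moments through degree $t$ to accuracy $N^{-A}$. Consequently, every density bounded above and below is a mixture of exact equal-weight quadratures of this size.
2. (Grouped Transformer Limits) One partition replaces $n^{-1/2}$ in (1) by $e^{-cn^{1/d}}+N^{-A}$, simultaneously for analytic stacks of every fixed depth.
3. (Lower Bounds) The term $n^{-1/2}$ is sharp for groups fixed in advance. For chosen groups, our dependence on $n$ is sharp up to the constant in the exponent.
4. (Euclidean Inputs) Polylogarithmic groups suffice on boxes. For Gaussian inputs, an explicit block has $W_p$ error at least $cn^{-1/p}$ under every grouping.

Section 2 reduces the problem to Fourier moments. Section 3 proves the main results, and Section 4 discusses their scope. Appendix A contains the supporting lemmas.

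### 1.3 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with uniform law $\lambda$. We write $|\cdot|$ for the maximum norm and the induced torus distance, $\|\cdot\|_2$ for the Euclidean norm, and $[N]=\{1,\dots,N\}$. For $0<a\le1\le b$, the class $\mathcal D_{a,b}$ consists of the laws on $\mathbb T^d$ with density in $[a,b]$.

Set $e_k(x)=e^{2\pi\mathrm i\langle k,x\rangle}$, and let $\mathcal T_t$ be the span of $\{e_k:|k|\le t\}$, where $t\ge1$ is an integer. For a signed measure $\sigma$, put
$$
\sigma(f)=\int f\,d\sigma,\qquad \|\sigma\|_t=\max_{|k|\le t}|\sigma(e_k)|.
$$
When $1/\eta$ is a power of two, the *$\eta$-cells* are the dyadic cubes of side $\eta$. A *cell measure* is supported on their centers, and its *density* at a center is $\eta^{-d}$ times the mass there.

Positive constants $c,C$ never depend on $N$, $n$, $t$ or the auxiliary scales $\eta,q$. Running times count real arithmetic, rounding, trigonometric evaluations and uniform random draws at unit cost.

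## 2 Grouped Evaluation of Analytic Transformers

For a matrix $\Theta$, the attention of a query $s$ to a law $\rho$ is
$$
\mathfrak A_\Theta(s;\rho)=\frac{\int e^{\langle s,\Theta y\rangle}y\,\rho(dy)}{\int e^{\langle s,\Theta y\rangle}\rho(dy)}.
$$

**Definition 1 (Analytic Stack).** Let $\phi$ be a real-analytic map from $\mathbb T^d$ to a Euclidean space. For $\ell\in[L]$, let $\psi_\ell,\Phi_\ell$ be real-analytic maps between Euclidean spaces, and let $\mathcal H_\ell$ be a finite list of matrices. Given a law $\nu$, set $z_0(x;\nu)=\phi(x)$ and
$$
y_\ell=\psi_\ell\circ z_{\ell-1},\qquad
z_\ell(x;\nu)=\Phi_\ell\Bigl(z_{\ell-1}(x;\nu),\bigl(\mathfrak A_\Theta(y_\ell(x;\nu);y_\ell(\cdot;\nu)_\sharp\nu)\bigr)_{\Theta\in\mathcal H_\ell}\Bigr).
$$
Let $\mathfrak T$ be $z_L$ followed by a Lipschitz readout. The operator $\mathsf T(\nu)=\mathfrak T(\cdot;\nu)_\sharp\nu$ is an *analytic stack*. It is a *single block* if $L=1$, $\psi_1=\mathrm{Id}$, and $\phi$ is affine in the coordinates $\cos2\pi x_j,\sin2\pi x_j$.

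Value matrices, residual connections, GELU feed-forward maps and layer normalization with $\epsilon>0$ are all real analytic. The definition thus covers pre-norm and post-norm multihead transformers, including the hidden layers of the torus networks of Baptista et al.

**Definition 2 (Grouping).** Let $N=Gn$ and $\mu^N=N^{-1}\sum_i\delta_{X_i}$. A *grouping* $\Pi$ is a partition of $[N]$ into sets $S_1,\dots,S_G$ of size $n$. With $\mu_g=n^{-1}\sum_{i\in S_g}\delta_{X_i}$, the grouped output and the particle error are
$$
\mathsf T^\Pi=\frac1G\sum_{g=1}^G\mathsf T(\mu_g),\qquad
\mathcal E(\mathsf T,\Pi)=\max_g\max_{i\in S_g}\|\mathfrak T(X_i;\mu_g)-\mathfrak T(X_i;\mu^N)\|_2 .
$$

Pairing the two images of each particle gives $W_p(\mathsf T^\Pi,\mathsf T(\mu^N))\le\mathcal E(\mathsf T,\Pi)$.

**Proposition 3 (Fourier Stability).** *For an analytic stack, $\mathfrak T(\cdot;\nu)$ is bounded and Lipschitz uniformly in $\nu$, and*
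$$
\sup_x\|\mathfrak T(x;\nu)-\mathfrak T(x;\nu')\|_2\le C\sum_{k\in\mathbb Z^d}e^{-c|k|}\,|(\nu-\nu')(e_k)|. \tag{2}
$$
*The constants depend on $\phi$ only through the width of a complex strip to which it extends and a bound on that strip. For a single block, $e^{-c|k|}$ can be replaced by $(1+|k|)^{-|k|/2}$.*

*Proof.* We claim that each $z_\ell(\cdot;\nu)$ extends holomorphically to a strip, with width and bound independent of $\nu$. Suppose this holds for $z_{\ell-1}$. By Cauchy's estimate, narrowing the strip keeps its values as close as we wish to a fixed real ball. Composition with a fixed real-analytic map therefore preserves the property.

Attention preserves it as well. The keys are real and bounded, so on a narrow strip the scores have imaginary part at most $1$. The real part of the denominator is then bounded below. This proves the claim and the first assertion.

The numerator and denominator of a head are integrals of
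$$
K(x')=e^{\langle s,\Theta y_\ell(x';\nu)\rangle}\,(1,y_\ell(x';\nu)),\qquad s=y_\ell(x;\nu).
$$
A contour shift bounds the Fourier coefficients of $K$ by $Ce^{-c|k|}$. Let $D_\ell=\sup_x\|z_\ell(x;\nu)-z_\ell(x;\nu')\|_2$. Changing $\nu$ to $\nu'$ inside $K$ costs at most $CD_{\ell-1}$. Changing the integrating measure costs at most the right side of (2). The denominators are bounded below and $\Phi_\ell$ is locally Lipschitz, so induction from $D_0=0$ proves (2).

For a single block, $K$ is entire. Shift a coordinate with $|k_j|=|k|$ by $(2\pi)^{-1}\log(1+|k|)$. This bounds the $k$th coefficient by $Ce^{C|k|}(1+|k|)^{-|k|}$. ∎

## 3 Optimal Groupings

**Informal theorem (Optimal group size).** Fix $A>0$ and an input law in $\mathcal D_{a,b}$. Groups of size $C(\log N)^d$, chosen from the particles alone, reproduce full evaluation of an analytic stack to accuracy $O(N^{-A})$. For single blocks, size $C(\log N/\log\log N)^d$ suffices. Both orders are optimal in the senses of Theorem 8.

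**From coarse to fine.** By Proposition 3, each group should match the low Fourier moments of the ensemble. We first achieve this up to a small negative power of $N$, by generating ideal quadratures whose union has nearly the same histogram as the data.

We then cancel the remaining errors with *packets*: small clusters of reserved particles that act as adjustable dipoles. Each group receives packets at all nodes of a regular grid, so their nonadjustable contributions cancel. Packets come in opposite pairs, which lets us use up the whole reserve.

### 3.1 Partitions into Quadratures

The coarse step does not require independent particles.

**Proposition 4 (Coarse Grouping).** *There are $C_1,\eta_0>0$, depending on $d,a,b$, with the following property. Let $\eta\le\eta_0$ be dyadic, $C_1t^d\le n\le\eta^{-1}$, and $G\ge\eta^{-8d}$. Suppose that every $\eta$-cell contains between $a\eta^dN$ and $b\eta^dN$ of $N=Gn$ given points. Then a randomized algorithm, running in time $O(N+\eta^{-10d})$, returns with probability at least $1-\exp(-c\eta^{-d})$ a grouping with*
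$$
\max_g\|\mu_g-\mu^N\|_t\le Ct\eta .
$$

*Proof.* Let $\rho$ be obtained from $\mu^N$ by moving each point to its cell center. Moving points by $O(\eta)$ changes $\|\cdot\|_t$ by $O(t\eta)$.

Set $R=\eta^{-3d}$ and $\pi_1=\rho$. For $j=1,\dots,R$, draw $R$ independent $n$-point quadratures for $\pi_j$ from Lemma 12. Let $I_j$ be their average after moving the nodes to cell centers, and put
$$
E_j=I_j-\pi_j,\qquad \pi_{j+1}=\rho-E_j .
$$
Suppose that $\pi_j$ has density in $[a/2,2b]$. By Lemma 12 and Hoeffding's inequality, the density of $E_j$ has absolute value at most $a/2$, except with probability $2\eta^{-d}\exp(-cR\eta^{2d})$. Since $E_j$ has total mass zero, $\pi_{j+1}$ is again a probability measure with density in $[a/2,2b]$. A union bound over $j$ gives the stated success probability.

Each $E_j$ satisfies $\|E_j\|_t\le Ct\eta$. Hence all $R^2$ quadratures are within $Ct\eta$ of $\mu^N$ in $\|\cdot\|_t$. Their histograms telescope:
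$$
\frac1R\sum_{j=1}^RI_j=\rho+\frac{E_R}{R}.
$$
Repeat the quadratures cyclically to obtain a list of $G$. The normalized histogram of its $N$ nodes differs from $\rho$ in $\ell^1$ by at most $1/R+2R^2/G<a\eta^d$.

Order the cells so that consecutive cells are adjacent. Sort both the nodes and the data by cell, and match equal ranks. On any initial segment of cells, the two counts differ by less than $a\eta^dN$, which is at most the number of data points in any one cell. Matched points therefore lie in equal or consecutive cells. Replacing each node by its partner gives the grouping.

Each quadrature costs $O(\eta^{-4d})$, and the matching is a bucket sort. ∎

**Theorem 5 (Partition into Quadratures).** *Fix $d,a,b$ and $A>0$, and put $\gamma=1/(300d)$. There are $C_0,N_0$ such that the following holds whenever*
$$
N=Gn\ge N_0,\qquad C_0t^d\le n\le N^\gamma .
$$
*Let $X_1,\dots,X_N$ be i.i.d. with an unknown law $\mu\in\mathcal D_{a,b}$. A randomized algorithm with expected running time $O(Nn)$ returns a grouping that satisfies, with probability at least $1-e^{-N^\gamma}$,*
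$$
\max_{g\in[G]}\|\mu_g-\mu^N\|_t\le N^{-A}.
$$

*Proof.* Let $q$ be the power of two in $[N^{3\gamma},2N^{3\gamma})$, so that $n\le q^{1/3}$. Set
$$
J=\lceil100dA\rceil,\qquad Q=q^3,\qquad m=4t,\qquad h=\frac1{mq}.
$$
The corners of the cubes $z+[0,h)^d$ tiling $\mathbb T^d$ split into $q^d$ grids
$$
\Gamma_y=y+(m^{-1}\mathbb Z/\mathbb Z)^d,\qquad y\in h\{0,\dots,q-1\}^d .
$$
Each grid satisfies
$$
\sum_{z\in\Gamma_y}e_k(z)=0\qquad(0<|k|<m). \tag{3}
$$
Fix integers $H_y\in\{\lfloor G/q^d\rfloor,\lceil G/q^d\rceil\}$ with sum $G$. For large $N$ they all exceed $N^{0.9}$.

*Step 1: the reserve.* Divide the first $\lfloor N/2\rfloor$ particles into $dJ$ nearly equal parts, indexed by a round $\ell\in\{0,\dots,J-1\}$ and a direction $v\in[d]$. By Chernoff's bound, with high probability each part has at least $cNh^d$ particles in every cube $z+[0,h)^d$. Given the cube memberships, these particles are independent. After rescaling to the unit cube, their densities lie in $[a/b,b/a]$.

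Apply Lemma 13 in every part and cube. For each label $j\in\{-Q,\dots,Q\}$, it provides at least $cNh^d/Q$ disjoint packets of a fixed size $r_\ell$. Write $\Delta_\ell\asymp q^{-\ell}/Q$ for the spacing in that lemma. Since $ht=1/(4q)$, Taylor expansion at $z$ through order $\ell+3$ shows that a packet $S$ with label $j$ satisfies
$$
\sum_{x\in S}e_k(x)=e_k(z)\bigl[\omega_\ell(k)+2\pi\mathrm i\,hk_v\Delta_\ell\, j\bigr]+O(q^{-\ell-4}),\qquad |k|\le t. \tag{4}
$$
Here $\omega_\ell(k)$ does not depend on $z$, $v$ or $j$.

For each $(\ell,v)$ and $z\in\Gamma_y$, reserve $8H_y$ pairs of packets with labels $(j,-j)$, letting $j$ run cyclically through $-Q,\dots,Q$. This needs at most $10H_y/Q\le20N/(nq^dQ)$ packets of each label. They are available if $n\ge Cm^d$, which holds for large $C_0$.

The reserve contains exactly $n_1G$ particles, where $n_1=16dm^d\sum_\ell r_\ell$. We enlarge $C_0$ so that $n_1\le n/2$.

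*Step 2: the coarse groups.* Put $\eta=q^{-3}$. The unreserved particles include the second half of the sample. With high probability, every $\eta$-cell therefore contains between $a\eta^dN/4$ and $2b\eta^dN$ of them. Proposition 4, with constants $a/4$ and $4b$, divides them into $G$ groups of size $n-n_1$.

For the current groups $S_g$, define
$$
\varepsilon_g(k)=\sum_{i\in S_g}e_k(X_i)-\frac1G\sum_{g'}\sum_{i\in S_{g'}}e_k(X_i).
$$
Since $Cnt\eta\le q^{-2}$, the following bound holds with $\ell=0$:
$$
|\varepsilon_g(k)|\le q^{-\ell-2}\qquad(g\in[G],\ |k|\le t). \tag{5}
$$

*Step 3: one round of correction.* Assume (5) for some $\ell<J$. Assign the groups uniformly at random to batches of sizes $H_y$, and let $\bar\varepsilon_y$ be the mean of $\varepsilon_g$ over batch $y$. The $\varepsilon_g$ sum to zero. Hoeffding's inequality for sampling without replacement thus gives $|\bar\varepsilon_y(k)|\le q^{-\ell-4}$, except with probability $4\exp(-cH_yq^{-4})$ for each $y,k$.

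For $g$ in batch $y$, $z\in\Gamma_y$ and $v\in[d]$, define the real number
$$
u_{g,z,v}=-\frac1{m^d\Delta_\ell}\sum_{0<|k|\le t}\frac{k_v\,(\varepsilon_g(k)-\bar\varepsilon_y(k))}{2\pi\mathrm i\,h\|k\|_2^2}\,e_{-k}(z).
$$
By (3), for $0<|k|\le t$,
$$
\sum_{z\in\Gamma_y}\sum_{v=1}^d2\pi\mathrm i\,hk_v\Delta_\ell\,u_{g,z,v}\,e_k(z)=\bar\varepsilon_y(k)-\varepsilon_g(k). \tag{6}
$$
For fixed $z,v$, the numbers $u_{g,z,v}$ sum to zero over the batch. They also satisfy
$$
|u_{g,z,v}|\le\frac{2q^{-\ell-2}}{h\Delta_\ell}\le \frac{CmQ}{q}\le \frac Q2 .
$$
Lemma 14 now distributes all packets reserved for $(\ell,v,z)$. Each group $g$ in the batch receives $16$ of them, with label sum within $2$ of $u_{g,z,v}$.

Sum (4) over all packets given to $g$ in this round. For $0<|k|\le t$, the terms $\omega_\ell(k)$ cancel by (3). By (6), the total is $-\varepsilon_g(k)+O(m^dq^{-\ell-4})$. The enlarged groups again have equal sizes, and their new errors are at most $Cnq^{-\ell-4}\le q^{-\ell-3}$. This is (5) for $\ell+1$.

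*Conclusion.* After $J$ rounds, every particle has been placed and every group has size $n$. Hence $\varepsilon_g(k)=n(\mu_g-\mu^N)(e_k)$, and (5) gives the claim because $q^{-J}\le N^{-A}$.

We excluded polynomially many events, each of probability at most $\exp(-cq)$. Their union has probability at most $e^{-N^\gamma}$ for large $N$. On these events the algorithm returns an arbitrary grouping.

Steps 1 and 2 take time $O(N)$. Each round takes expected time $O(Nt^d+Gm^dt^d)=O(Nn)$. ∎

**Corollary 6 (Mixtures of Exact Quadratures).** *There is $C_0=C_0(d,a,b)$ such that, for $\mu\in\mathcal D_{a,b}$ and $n\ge C_0t^d$, one can couple $Y_1,\dots,Y_n$, each with law $\mu$, so that almost surely*
$$
\frac1n\sum_{i=1}^nP(Y_i)=\mu(P)\qquad\text{for all }P\in\mathcal T_t .
$$

*Proof.* Fix $n,t$, take $A=1$, and let $G\to\infty$. Choose realizations for which Theorem 5 succeeds and $\mu^N\to\mu$ weakly. A uniformly chosen group, listed in uniformly random order, has all marginals equal to $\mu^N$. Any weak limit of these laws on the compact space $(\mathbb T^d)^n$ has the required properties. ∎

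The order $t^d$ is optimal. For $\mu=\lambda$, inequality (9) below forces $n\ge(t+1)^d$.

### 3.2 Grouped Transformer Limits

**Theorem 7 (Chosen Groups).** *Fix $d,a,b$, $A>0$ and $p\ge1$. Let $N=Gn$ with $2\le n\le N^\gamma$, and let the particles be i.i.d. with law $\mu\in\mathcal D_{a,b}$. A grouping $\Pi$ can be computed from the particles in expected time $O(Nn)$ with the following property. On one event of probability at least $1-e^{-N^\gamma}$, every analytic stack satisfies*
$$
\mathcal E(\mathsf T,\Pi)\le C\bigl(e^{-cn^{1/d}}+N^{-A}\bigr). \tag{7}
$$
*Moreover,*
$$
\mathbb E W_p(\mathsf T^\Pi,\mathsf T(\mu))\le C\bigl(\mathbb E W_p(\mu^N,\mu)+e^{-cn^{1/d}}+N^{-A}\bigr). \tag{8}
$$
*The constants depend only on the stack and on $d,a,b,A$. For single blocks, $n^{1/d}$ can be replaced by $n^{1/d}\log n$.*

*Proof.* The outputs are bounded, so we may assume $n\ge C_0$ and $N\ge N_0$. Apply Theorem 5 with $t=\lfloor(n/C_0)^{1/d}\rfloor$, and then (2) with $\nu=\mu_g$ and $\nu'=\mu^N$. Frequencies $|k|\le t$ contribute at most $CN^{-A}$. The others contribute at most $Ce^{-ct}$, or $Ce^{-ct\log t}$ for a single block. This proves (7).

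Since $|(\mu^N-\mu)(e_k)|\le C|k|W_p(\mu^N,\mu)$, Proposition 3 also gives
$$
W_p(\mathsf T(\mu^N),\mathsf T(\mu))\le CW_p(\mu^N,\mu).
$$
The triangle inequality proves (8), because the failure event contributes at most $Ce^{-N^\gamma}\le CN^{-A}$. ∎

### 3.3 Lower Bounds

Errors in different groups could cancel when the outputs are pooled. We rule this out by measuring the distance from the grouped output to the support of the population output.

Given a feature map $\varphi$ into $\mathbb R^D$ and $\theta\ge0$, define a post-norm block $\mathsf B_{\varphi,\theta}$ as follows:

- The embedding is $(\varphi,-\varphi,0,0)$.
- There is one head, with score $\theta\langle\varphi(x),\varphi(x')\rangle$ and value $(0,0,\varphi(x'),-\varphi(x'))$.
- The feed-forward map is zero.
- Both layer normalizations have unit gain, zero bias and $\epsilon=1$.

Its pointwise output is
$$
\frac{\zeta}{\sqrt{1+\|\zeta\|_2^2/(2D)}},\qquad
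\zeta=(\varphi,-\varphi,\mathfrak a,-\mathfrak a),\qquad
\mathfrak a(x;\nu)=\mathfrak A_{\theta I}(\varphi(x);\varphi_\sharp\nu).
$$
This output is a bi-Lipschitz function of $\zeta$ on bounded sets.

**Theorem 8 (Lower Bounds).** *Let $n\ge2$, let $\varphi(x)=(\cos2\pi x_j,\sin2\pi x_j)_{j\in[d]}$, and let $\mathsf B=\mathsf B_{\varphi,1}$, a single block.*

1. *If the particles are i.i.d. with law $\lambda$ and $\Pi$ is independent of them, then $\mathbb E W_1(\mathsf B^\Pi,\mathsf B(\lambda))\ge cn^{-1/2}$.*
2. *For every ensemble and every grouping, $W_1(\mathsf B^\Pi,\mathsf B(\lambda))\ge c\,e^{-Cn^{1/d}\log n}$.*
3. *There is a family $\mathcal F$ of analytic stacks, for which Theorem 7 holds with common constants, such that every ensemble and every grouping satisfy*
$$
\sup_{\mathsf T\in\mathcal F}W_1(\mathsf T^\Pi,\mathsf T(\lambda))\ge c\,e^{-Cn^{1/d}} .
$$

*Proof.* Let $\nu$ be the empirical measure of any $n$ points. The Fejér kernel $\sum_{|k|<m}\prod_j(1-|k_j|/m)\,e_k$ is nonnegative and equals $m^d$ at zero. Evaluate it at $x-x'$, integrate against $\nu\otimes\nu$, and keep only the diagonal. This gives
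$$
\sum_{0<|k|<m}|\nu(e_k)|^2\ge\frac{m^d}{n}-1. \tag{9}
$$
Take $m=\lceil(2n)^{1/d}\rceil$, so that the right side is at least $1$.

Let $I_r(\beta)=\sum_{i\ge0}(\beta/2)^{2i+r}/(i!(i+r)!)$. These are the Fourier coefficients of $e^{\beta\cos2\pi x}$. We have $\mathfrak a(x;\lambda)=\kappa\varphi(x)$, where $\kappa=I_0'(1)/I_0(1)\le1/2$. The distance to the support of $\mathsf B(\lambda)$ is a $1$-Lipschitz test function, so
$$
W_1(\mathsf B^\Pi,\mathsf B(\lambda))\ge\frac cG\sum_g\int\|\mathfrak a(x;\mu_g)-\kappa\varphi(x)\|_2\,\mu_g(dx). \tag{10}
$$
Put $s(x)=\sum_j\cos2\pi x_j$ and $Z_\nu(x)=\int e^{s(x-x')}\nu(dx')\le e^d$.

For part 1, let $\nu$ be the group formed by $X_1,\dots,X_n$. The component of $Z_\nu(X_1)(\mathfrak a(X_1;\nu)-\kappa\varphi(X_1))$ tangent to the first circle is
$$
\frac1n\sum_{i=2}^ne^{s(X_i-X_1)}\sin2\pi(X_{i,1}-X_{1,1}).
$$
The summands are i.i.d., bounded, symmetric and nondegenerate. Comparing second and fourth moments shows that the expected absolute value is at least $cn^{-1/2}$. Part 1 follows from (10).

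For part 2, let $K=e^s(s-d\kappa)$. Then
$$
\int Z_\nu(x)\,\langle\mathfrak a(x;\nu)-\kappa\varphi(x),\varphi(x)\rangle\,\nu(dx)
=\sum_k\widehat K(k)\,|\nu(e_k)|^2,
$$
where
$$
\widehat K(k)=\prod_{j=1}^dI_{|k_j|}(1)\ \sum_{j=1}^d\left(\frac{I'_{|k_j|}(1)}{I_{|k_j|}(1)}-\kappa\right).
$$
The series gives $I_r'(1)\ge rI_r(1)$ and $I_r(1)\ge2^{-r}/r!$. Thus $\widehat K\ge0$, and $\widehat K(k)\ge\frac12(2m)^{-dm}$ for $0<|k|<m$. By (9), every integral in (10) is at least $c(2m)^{-dm}$.

For part 3, let $\mathcal F$ consist of the blocks $\mathsf B_{\varphi_\xi,0}$ with
$$
\varphi_\xi(x)=\sum_{k\ne0}e^{-|k|}\bigl(\xi_k\cos2\pi\langle k,x\rangle+\xi_k'\sin2\pi\langle k,x\rangle\bigr),\qquad \xi_k,\xi_k'\in\{\pm1\}.
$$
These functions are uniformly bounded on a common strip, so the constants in Theorem 7 are common to $\mathcal F$. Here $\mathfrak a(x;\nu)=\nu(\varphi_\xi)$, which vanishes for $\nu=\lambda$. As in (10), the $W_1$ error is at least $cG^{-1}\sum_g|\mu_g(\varphi_\xi)|$.

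For independent uniform signs, Khintchine's inequality and (9) give $\mathbb E_\xi|\mu_g(\varphi_\xi)|\ge ce^{-m}$ for every $g$. Some choice of signs therefore gives the claimed bound. ∎

For polynomial accuracy in $N$, part 2 forces $n\gtrsim(\log N/\log\log N)^d$, even when the grouping is tailored to the network. Part 3 forces $n\gtrsim(\log N)^d$ when one grouping must serve all of $\mathcal F$. Theorem 7 attains both orders.

### 3.4 Extension to Euclidean Inputs

**Corollary 9 (Boxes).** *Let $\mu$ have a density bounded above and away from zero on $[-1,1]^d$. Consider stacks as in Definition 1, with $\phi$ real analytic near this box. For $2\le n\le N^{\gamma/3}$ dividing $N$, there is a randomized grouping, independent of the stack, such that*
$$
\mathcal E(\mathsf T,\Pi)\le C\bigl(e^{-cn^{1/(3d)}}+N^{-A}\bigr)
$$
*with probability at least $1-e^{-N^{\gamma/3}}$.*

*Proof.* Apply the map of Lemma 15 in each coordinate. This gives an analytic map $\tau:\mathbb T^{3d}\to[-1,1]^d$ that sends the uniform law to a density $w$ bounded above and away from zero.

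Lift each $X_i$ independently, using the conditional law of a uniform point given $\tau=X_i$. If $f$ is the density of $\mu$, the lifts are i.i.d. with density $(f/w)\circ\tau$. Apply Theorem 7 in dimension $3d$, with embedding $\phi\circ\tau$. ∎

No such result holds for all Gaussian inputs and blocks.

**Proposition 10 (Gaussian Inputs).** *Let the particles be i.i.d. with law $\mu=\mathsf N(0,I_d)$, and let $\mathsf B=\mathsf B_{\mathrm{Id},2}$. For $p\ge1$, every grouping rule satisfies*
$$
\mathbb E W_p(\mathsf B^\Pi,\mathsf B(\mu))\ge cn^{-1/p}.
$$

*Proof.* Since $\mathfrak a(x;\mu)=2x$, the population output lies in the subspace $\{(x,-x,2x,-2x)\}$. Let $x$ have the largest norm in its group. Attention is a convex combination, so $\|\mathfrak a(x;\mu_g)\|_2\le\|x\|_2$. The output of $x$ is therefore at distance at least $c\min(1,\|x\|_2)$ from that subspace. Bounding each group maximum below by the group average gives
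$$
W_p^p(\mathsf B^\Pi,\mathsf B(\mu))\ge\frac{c}{nN}\sum_{i=1}^N\min(1,\|X_i\|_2)^p\ge\frac cn\Bigl(\frac1N\sum_{i=1}^N\min(1,\|X_i\|_2)\Bigr)^p .
$$
Take $p$th roots and then expectations. ∎

## 4 Conclusions

For regular inputs on the torus, the error $n^{-1/2}$ of grouped evaluation comes from fixing the groups in advance. After one reordering of the particles, an unchanged analytic transformer run on groups of size $O((\log N)^d)$ reproduces every output to any prescribed polynomial accuracy. The reason is that a whole sample can be partitioned into quadratures whose size has the same order as the smallest single quadrature.

### 4.1 Limitations

The results are asymptotic, with the dimension and network fixed. The constants in the packet construction grow rapidly with $d$ and $A$, and we make no claim about practical ensemble sizes. Deep ReLU stacks are not covered. The exponent $3d$ for boxes is not shown to be optimal. The block in Proposition 10 lies outside the small-score regime assumed by Baptista et al. for Gaussian inputs.

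### 4.2 Future Work

It remains to find the optimal group size on domains with boundary, and for Gaussian inputs with small scores. Another question is whether Theorem 5 extends to the dependent ensembles produced by filters. Proposition 4 already applies to them whenever they are well spread.

## Appendix A Supporting Estimates

Subsection A.1 constructs the quadratures for the coarse step. Subsection A.2 constructs and distributes the packets. Subsection A.3 gives the lift from an interval to a torus.

### A.1 Random Quadratures

Fix an even function $\chi\in C_c^\infty((-2,2)^d)$ equal to $1$ on $[-1,1]^d$, and put $V=\sum_k\chi(k/t)e_k$. Then $V\in\mathcal T_{2t}$, and $V*P=P$ for $P\in\mathcal T_t$. Poisson summation gives
$$
\sup_{|w|\le1/t}\bigl(|V(x+w)|+t^{-1}|\nabla V(x+w)|\bigr)\le V^*(x):=\frac{Ct^d}{(1+t|x|)^{d+1}}. \tag{11}
$$
The average of $V^*$ over any translate of a regular grid with at least $t$ points per side is at most $C$.

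**Lemma 11 (Perturbed Grids).** *There is $c_1=c_1(d)>0$ with the following property. Let $m\ge4t$ and $\Gamma=(m^{-1}\mathbb Z/\mathbb Z)^d$. Let $F$ be a real vector field with components in $\mathcal T_{2t}$ and $\sup|F|\le c_1/t$. Then there are $\frac12$-Lipschitz maps $u_z:\mathbb T^d\to\mathbb R^d$, $z\in\Gamma$, such that*
$$
m^{-d}\sum_{z\in\Gamma}P(z+y+u_z(y))=\lambda(P)+\lambda(F\cdot\nabla P)\qquad(y\in\mathbb T^d,\ P\in\mathcal T_t).
$$

**Usage note.** This supplies the correcting nodes in Lemma 12.

*Proof.* On $(\mathbb R^d)^\Gamma$ with the maximum norm, define
$$
\mathcal N(u)_z=m^{-d}\sum_{z'\in\Gamma}u_{z'}\int_0^1\bigl[V(z-z'-su_{z'})-V(z-z')\bigr]\,ds .
$$
We have $\mathcal N(0)=0$. By (11), $\mathcal N$ is $Cc_1$-Lipschitz on the ball of radius $2c_1/t$. For small $c_1$, the map
$$
u\mapsto(F(z+y))_{z\in\Gamma}-\mathcal N(u)
$$
is therefore a $\frac12$-contraction of this ball into itself. Let $u(y)$ be its fixed point.

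The fixed point, and every iterate started from zero, is $2\operatorname{Lip}(F)$-Lipschitz in $y$. Bernstein's inequality gives $\operatorname{Lip}(F)\le4\pi dc_1$, which we take to be at most $1/4$.

Averaging over $\Gamma$ integrates $\mathcal T_{3t}$ exactly. Hence
$$
m^{-d}\sum_zV(z-x)\nabla P(z+y)=\nabla P(x+y).
$$
Take the inner product of $u_z+\mathcal N(u)_z=F(z+y)$ with $\nabla P(z+y)$ and average over $z$. We obtain
$$
m^{-d}\sum_z\int_0^1u_z\cdot\nabla P(z+y+su_z)\,ds=\lambda(F\cdot\nabla P).
$$
The left side equals $m^{-d}\sum_zP(z+y+u_z)-\lambda(P)$. ∎

**Lemma 12 (Quadratures with Controlled Histogram).** *There is $C_1=C_1(d,a,b)$ with the following property. Let $C_1t^d\le n\le\eta^{-1}$, and let $\pi$ be a probability cell measure with density in $[a/2,2b]$. In time $O(\eta^{-4d})$ one can sample an $n$-point empirical measure $\nu$ such that $\|\nu-\pi\|_t\le Ct\eta$ always, and*
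$$
|\mathbb E\nu(B)-\pi(B)|\le a\eta^d/4\qquad\text{for every $\eta$-cell }B.
$$

**Usage note.** This drives the error feedback in Proposition 4.

*Proof.* Put $\delta_0=4^{-d-1}a$, $m=\lfloor(\delta_0n)^{1/d}\rfloor$ and $\delta=m^d/n$. For large $C_1$, we have $m\ge4t$ and $\delta\in[2^{-d}\delta_0,\delta_0]$. The uniform cell measure $\lambda_\eta$ agrees with $\lambda$ on $\mathcal T_t$. The probability measure
$$
\pi'=\frac{\pi-\delta\lambda_\eta}{1-\delta}
$$
has density in $[a/4,4b]$.

List the cells in Hilbert order. Consecutive cells are then adjacent, and the cells of each dyadic cube are consecutive. Any $j$ consecutive cells thus lie in a set of diameter at most $4j^{1/d}\eta$.

Let $n'=n-m^d$. Cut $\pi'$ along this order into $n'$ parts of equal mass, splitting atoms if needed. This writes $\pi'=\frac1{n'}\sum_i\pi_i'$, where each probability measure $\pi_i'$ has support of diameter at most $Cn^{-1/d}\le1/t$. Draw $Y_i\sim\pi_i'$ and define the vector measure
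$$
f=\frac1{n'}\sum_i\int\!\!\int_0^1(x-Y_i)\,\delta_{Y_i+s(x-Y_i)}\,ds\,\pi_i'(dx).
$$
For $P\in\mathcal T_t$,
$$
\pi'(P)-\frac1{n'}\sum_iP(Y_i)=\int\nabla P\cdot df=\lambda\bigl((V*f)\cdot\nabla P\bigr).
$$
By (11),
$$
|V*f(z)|\le Cn^{-1/d}\int V^*(z-x)\,\pi'(dx)\le Cn^{-1/d}.
$$
For large $C_1$, Lemma 11 therefore applies to $F=\frac{1-\delta}{\delta}V*f$.

Draw an independent uniform $y\in\mathbb T^d$. Let $\nu$ be the empirical measure of the $n'$ points $Y_i$ and the $m^d$ points $z+y+u_z(y)$. Then
$$
\nu(P)=(1-\delta)\pi'(P)+\delta\lambda(P)=\pi(P)\qquad(P\in\mathcal T_t).
$$

The points $Y_i$ contribute exactly $\pi(B)-\delta\eta^d$ to $\mathbb E\nu(B)$. Given these points, $u_z$ is $\frac12$-Lipschitz, so the set $\{y:z+y+u_z(y)\in B\}$ has diameter at most $2\eta$. The other nodes thus contribute between $0$ and $\delta(4\eta)^d$. This proves the histogram bound.

For the algorithm, stop the iteration in Lemma 11 after $O(\log(1/\eta))$ steps. The nodes are then within $\eta$ of their exact positions, and the Lipschitz bound is unchanged. All integrals along segments are explicit, since $V$ is a trigonometric polynomial with $O(n)$ terms. The cost is $O(n\eta^{-d}+n^3\log(1/\eta))=O(\eta^{-4d})$. ∎

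### A.2 Packets

Fix $\ell\ge0$. For a finite list $S$ of points in $[0,1]^d$, define its moment vector
$$
\Psi(S)=\Bigl(\sum_{x\in S}x^\alpha\Bigr)_{1\le\alpha_1+\dots+\alpha_d\le\ell+3}\in\mathbb R^D .
$$
Let $\mathbf b_v\in\mathbb R^D$ be the basis vector of the monomial $x_v$.

**Lemma 13 (Packets).** *There are $r\in\mathbb N$, $w\in\mathbb R^D$ and $c_0,c,C>0$, depending only on $\ell,d,a,b$, with the following property. Let $q\ge2$ be even, $v\in[d]$, $Q=q^3$ and $\Delta=2c_0q^{-\ell}/(2Q+1)$. Consider $M$ independent points of $[0,1]^d$ with densities in $[a/b,b/a]$.*

*Except with probability $CQe^{-cM/Q}$, one finds in time $O(M+Q)$ disjoint $r$-element sets, at least $cM/Q$ for each label $j\in\{-Q,\dots,Q\}$, such that every set $S$ with label $j$ satisfies*
$$
|\Psi(S)-w-j\Delta\mathbf b_v|\le c_0q^{-\ell-3}.
$$

**Usage note.** This gives the expansion (4) in Theorem 5.

*Proof.* Call a family of disjoint sets *$\Lambda$-spread on a box* if, given the information revealed so far, their moment vectors are independent and have densities in $[\Lambda^{-1},\Lambda]$ relative to the uniform law on the box. Each test below concerns a single set, so revealing its outcome preserves independence.

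*Initialization.* The vectors $\partial_i(x^\alpha)_\alpha$, for $i\in[d]$ and $x\in(0,1)^d$, span $\mathbb R^D$. Otherwise a nonconstant polynomial would have zero gradient. Hence $\Psi$, as a function of $D$ points, is a submersion at some interior configuration.

Complete $\Psi$ to a local coordinate system there. This gives a small cube $U$ of configurations and a box $w_0+[-c_0,c_0]^D$ on which the image of Lebesgue measure on $U$ has density between two positive constants. Split the sample into $D$-tuples, and keep those in $U$ whose moment vector lies in the box. By Chernoff's bound, we obtain at least $cM$ sets that are $\Lambda$-spread for a constant $\Lambda$.

*Narrowing one coordinate.* Suppose that $M'$ sets are $\Lambda$-spread on a box with center $w'$. Cut the box into $q$ equal slices in one coordinate, and reveal the slice of each set. Except with probability $qe^{-cM'/q}$, every slice contains at least $M'/(2\Lambda q)$ sets.

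Pair sets from mirror-image slices in index order, and take their unions. This gives at least $M'/(4\Lambda)$ sets. Each has moment vector $2w'+\xi+\xi'$, where $\xi,\xi'$ are independent and $\Lambda^2$-spread on the centered slice $B$.

On $B$, the convolution of the uniform law on $B$ with itself has relative density in $[2^{-D},1]$. Keep the unions with $\xi+\xi'\in B$. Except with probability $e^{-cM'}$, a constant fraction survives. The survivors are $2^D\Lambda^8$-spread on $2w'+B$. One side of the box has thus shrunk by a factor $q$, while the other side lengths are unchanged.

*Labels.* Narrow the coordinate $\mathbf b_v$ exactly $\ell$ times, and every other coordinate $\ell+3$ times. The number of steps is independent of $q$ and $v$, and hence so are the final size $r$ and center $w$. Cut the coordinate $\mathbf b_v$ into $2Q+1$ slices of width $\Delta$, and label each set by its slice. A last Chernoff bound gives the stated counts. Every step is a bucket sort. ∎

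**Lemma 14 (Distributing Packets).** *Let $H\ge2Q+1$, and let $u_1,\dots,u_H\in[-Q/2,Q/2]$ have sum zero. Take $8H$ ordered pairs of packets with labels $(j,-j)$, where the type $j$ runs cyclically through $-Q,\dots,Q$. In expected time $O(H)$, all packets can be distributed among $H$ groups so that group $g$ receives $16$ packets with label sum within $2$ of $u_g$.*

**Usage note.** This uses up the reserve in Step 3 of Theorem 5.

*Proof.* Reorder the groups so that all partial sums of the $u_g$ lie in $[-Q/2,Q/2]$. It suffices to always choose a next term whose product with the current sum is nonpositive. Let $s_g$ be the $g$th partial sum, rounded toward zero, so that $s_0=s_H=0$.

For $g=1,\dots,H$, choose two unused pairs whose types sum to $s_g$. Give their first members to group $g$ and their second members to group $g+1$, cyclically. Group $g$ then holds four packets with label sum $s_g-s_{g-1}$, which is within $2$ of $u_g$. Finally, give each group six of the remaining $6H$ pairs. This does not change any label sum.

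It remains to show that the choices are possible. Call a type *scarce* if fewer than two of its pairs remain. A scarce type has lost at least
$$
\frac{8H}{2Q+1}-2\ge\frac{6H}{2Q+1}
$$
pairs. At most $2H$ pairs are ever chosen, so at most $(2Q+1)/3$ types are scarce.

At least $\frac34(2Q+1)$ values of $j$ have both $j$ and $s_g-j$ in $\{-Q,\dots,Q\}$. Scarce types exclude at most $\frac23(2Q+1)$ of them. A uniformly drawn $j$ therefore works with probability at least $1/12$. ∎

### A.3 Lifting an Interval

**Lemma 15 (Lift).** *For $x\in\mathbb T^3$, put $\beta=(2+\cos2\pi x_3)/4$ and*
$$
\tau(x)=\beta\cos2\pi x_1+(1-\beta)\cos2\pi x_2 .
$$
*Then $\tau_\sharp\lambda$ has a density bounded above and away from zero on $[-1,1]$.*

**Usage note.** This is needed only in Corollary 9.

*Proof.* Fix $\beta\in[1/4,3/4]$ and $s\in(-1,1)$. Let $r_1\le\dots\le r_4$ be the endpoints of the overlapping intervals $[-\beta,\beta]$ and $[s-1+\beta,s+1-\beta]$. Convolving two arcsine densities gives the conditional density
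$$
w_\beta(s)=\frac1\pi\,\mathbb E\bigl[((U-r_1)(r_4-U))^{-1/2}\bigr],\qquad U=r_2+(r_3-r_2)\sin^2\vartheta,
$$
where $\vartheta$ is a uniform angle. Since $1\le r_4-r_1\le2$,
$$
\frac1\pi\le w_\beta(s)\le C\,\mathbb E\bigl[(U-r_1)^{-1/2}+(r_4-U)^{-1/2}\bigr].
$$
Both intervals have length at least $1/2$, so $r_3-r_1\ge1/2$. Thus $U-r_1\ge\max(r_2-r_1,\frac12\sin^2\vartheta)$, and
$$
\mathbb E(U-r_1)^{-1/2}\le C(r_2-r_1)^{-1/4}=C\,\bigl|s+\tfrac12\cos2\pi x_3\bigr|^{-1/4}.
$$
The other term is symmetric. The average of this bound over $x_3$ is bounded uniformly in $s$ by Hölder's inequality, because the arcsine density lies in $L^{3/2}$. ∎
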